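# Optimal Data-Dependent Privacy Bounds for PATE

Claude

*Autonomous unpublished manuscript*

## Abstract

PATE labels public data by a noisy vote among teacher models trained on sensitive data. Its privacy analysis rests on a theorem of Papernot et al. (2018), which says that a Rényi-private mechanism leaks little on inputs where one outcome is very likely. Audits have since shown that this theorem is loose.

In this work we find the optimal bound for the Gaussian aggregator GNMax. Under an explicit consensus condition, the worst vote histogram has only two classes, and the optimal bound is a divergence between two Bernoulli distributions. It improves on the existing bound by an unbounded factor. When the condition fails, the data-independent bound is optimal up to an absolute constant. We also strictly improve the general theorem under its original hypotheses, give its optimal form under Gaussian differential privacy, and reduce the worst case over all histograms to a two-parameter maximization.

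## 1 Introduction

Private Aggregation of Teacher Ensembles (PATE) trains teachers on disjoint parts of a sensitive dataset and answers each query with a noisy plurality of their votes (Papernot et al., 2017; 2018). Its strongest guarantees are data-dependent. The accountant computes from the votes a bound $q$ on the probability that noise overturns the plurality, and converts $q$ into a Rényi privacy cost using Theorem 6 of Papernot et al. (2018). We call this conversion the *PATE bound*.

Our main contribution is the best possible conversion for GNMax with noise scale $\sigma$. Write $q=1-\Phi(z)$ and $\mu=\sqrt2/\sigma$. For $\sigma\ge5$, Rényi order $\lambda\ge2$ and $z\ge\lambda\mu+2$, the worst case over all numbers of classes is a vote between two classes. For $\lambda\sqrt{\log(1/q)}\le\sigma$, the resulting cost has order $\lambda q\log(1/q)/\sigma^2$. The PATE bound is at least $2q\sqrt{\log(1/q)}/\sigma$.

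The difficulty is that additional classes do reveal additional information, so the result is not an instance of post-processing. We show that this information is worth less than the share of $q$ that those classes use up.

The PATE bound also applies to mechanisms other than GNMax. In that generality we prove a strictly smaller bound from the same hypotheses, and an optimal bound when a trade-off function is known.

Section 2 reviews related work and Section 3 fixes notation. Section 4 states the results, Section 5 compares them with the PATE bound, and Section 6 concludes. The proofs are in the Appendices.

## 2 Related Work

Papernot et al. (2017) introduced the likely-outcome analysis for pure differential privacy, and Papernot et al. (2018) extended it to Rényi differential privacy (Mironov, 2017). Their bound remains in use, for example in generalized propose-test-release (Redberg et al., 2023) and DIET-PATE (2026). Target charging (Cohen & Lyu, 2023) exploits consensus differently, by charging for realized outcomes.

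The closest work is Chadha et al. (2024). They compute the exact divergence of GNMax on a *given pair* of histograms by numerical integration, and they observe a gap to the PATE bound. They leave the maximization over histograms open. We solve it subject to the consensus constraint in Theorem 1, and reduce it to two parameters without that constraint in Proposition 3.

Hu et al. (2024) compute per-instance Rényi divergences of the sign and the rectification of a scalar Gaussian. The two-class expression in Theorem 1 is of this kind. Our contribution is that it bounds every multiclass histogram.

Our general bounds use classical tools: majorization (Hardy et al., 1952), the sign-change criterion of Karlin & Novikoff (1963), and the trade-off functions of Dong et al. (2022). Riess et al. (2026) give the optimal conversion from Rényi guarantees to trade-off functions, with no likely-outcome hypothesis.

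## 3 Background and Overview

### 3.1 Rényi Differential Privacy

Throughout, $\lambda>1$ and $\beta=\lambda-1$. The Rényi divergence is
$$D_\lambda(P\|Q)=\beta^{-1}\log\mathbb E_P\big[(dQ/dP)^{-\beta}\big].$$
A mechanism is $(\lambda,\varepsilon)$-RDP if this is at most $\varepsilon$ on all neighboring inputs. We write $d_\lambda(p\|p')$ for the divergence between Bernoulli distributions with means $p$ and $p'$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

### 3.2 The GNMax Aggregator

On a vote histogram $\bar n\in\mathbb R^m$, GNMax outputs
$$\mathcal M_\sigma(\bar n)=\arg\max_i\,(n_i+\sigma Z_i),$$
where the $Z_i$ are independent standard normals. Neighboring histograms differ by moving one vote between two classes. Put $\mu=\sqrt2/\sigma$. GNMax is $\mu$-Gaussian differentially private, and hence $(\lambda,\lambda/\sigma^2)$-RDP.

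Label the classes so that $n_1$ is largest. The statistic used by the PATE accountant is the union bound
$$q(\bar n)=\sum_{i\ge2}q_i,\qquad q_i=\bar\Phi(z_i),\qquad z_i=\frac{n_1-n_i}{\sqrt2\,\sigma}.$$
It satisfies $\Pr[\mathcal M_\sigma(\bar n)\ne1]\le q(\bar n)$.

### 3.3 Data-dependent Privacy in PATE

Let $P$ and $Q$ be the output distributions of a mechanism on a dataset and on a neighbor. Suppose that the mechanism is $(\alpha_1,\varepsilon_1)$-RDP and $(\alpha_2,\varepsilon_2)$-RDP, and that some outcome has $P$-probability at least $1-q$. For $\lambda\le\alpha_1$ and small enough $q$, the PATE bound states that
$$e^{\beta D_\lambda(P\|Q)}\le(1-q)A^\beta+qB^\beta,\qquad A=\frac{1-q}{1-(qe^{\varepsilon_2})^{1-1/\alpha_2}},\quad B=\frac{e^{\varepsilon_1}}{q^{1/(\alpha_1-1)}}.\tag{1}$$
For GNMax it is applied with $\varepsilon_j=\alpha_j/\sigma^2$ and $\alpha_2=\alpha_1-1=\sigma\sqrt{\log(1/q)}$, and the result is capped at $\lambda/\sigma^2$.

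The best bound that any accountant can give in terms of $q(\bar n)$ is
$$\mathcal C(q)=\sup\big\{D_\lambda(\mathcal M_\sigma(\bar n)\|\mathcal M_\sigma(\bar n')):\ m\ge2,\ q(\bar n)\le q,\ \bar n'\text{ a neighbor of }\bar n\big\}.$$

## 4 Improved Data-dependent Bounds for PATE

### 4.1 The Optimal Guarantee for GNMax

**Theorem 1.** *Let $\sigma\ge5$, $\lambda\ge2$, and $q=\bar\Phi(z)$ with $z\ge\lambda\mu+2$. Then*
$$\mathcal C(q)=\max\Big\{d_\lambda\big(q\,\|\,\bar\Phi(z+\mu)\big),\ d_\lambda\big(q\,\|\,\bar\Phi(z-\mu)\big)\Big\}.$$
*The supremum is attained by two classes whose counts differ by $\sqrt2\,\sigma z$.*

In particular, the bound is attained by an integer histogram whenever $\sqrt2\,\sigma z$ is an integer. The next statement shows that Theorem 1 covers every level of consensus that can save more than a constant factor.

**Corollary 2.** *Let $\sigma\ge5$ and $\lambda\ge2$. The following hold with absolute constants.*

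1. *If $q>\bar\Phi(\lambda\mu+2)$, then $\mathcal C(q)=\Theta(\lambda/\sigma^2)$.*
2. *If $q\le\bar\Phi(\lambda\mu+2)$ and $\lambda\sqrt{\log(1/q)}\le\sigma$, then $\mathcal C(q)=\Theta(\lambda q\log(1/q)/\sigma^2)$.*

With no constraint on the histogram, three outcomes suffice. Let $\pi(a,b)$ be the law of the index of the largest entry of $(a+\sigma Z_1,\ b+\sigma Z_2,\ 0)$.

**Proposition 3.** *For all $\sigma>0$ and $\lambda>1$, the supremum of the order-$\lambda$ divergence of GNMax, over all $m$ and all neighboring histograms, equals*
$$\sup_{a,b\in\mathbb R}D_\lambda\big(\pi(a,b)\,\|\,\pi(a-1,b+1)\big).$$
*For integer histograms the same holds with the restriction $a-b\in\mathbb Z$.*

### 4.2 General Mechanisms with a Likely Outcome

The first general result uses only the hypotheses of the PATE bound.

**Theorem 4.** *Let $\alpha_1\ge\lambda$, $\alpha_2>1$ and $\varepsilon_1,\varepsilon_2>0$. Suppose that $D_{\alpha_1}(P\|Q)\le\varepsilon_1$ and $D_{\alpha_2}(Q\|P)\le\varepsilon_2$, and that some outcome has $P$-probability at least $1-q$, where $0<q<e^{-\varepsilon_2}$. Define $p_-<q<p_+$ by*
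$$d_{\alpha_1}(q\|p_-)=\varepsilon_1,\qquad d_{\alpha_2}(p_+\|q)=\varepsilon_2.$$
*Then*
$$e^{\beta D_\lambda(P\|Q)}\le e^{\beta d_\lambda(q\|p_-)}+e^{\beta d_\lambda(q\|p_+)}-1.\tag{2}$$
*The right side of (2) is always strictly smaller than that of (1).*

The condition $q<e^{-\varepsilon_2}$ says only that the denominator of $A$ is positive.

When a trade-off function is known, the optimal bound is a maximization over one parameter.

**Theorem 5.** *Let $\gamma$ be a concave increasing bijection of $[0,1]$. Suppose that $Q(S)\le\gamma(P(S))$ for every randomized test $S$, and that some outcome has $P$-probability at least $1-q$. Let $\gamma_s$ be $\gamma$ with its graph over $[s,s+1-q]$ replaced by the chord. Then, for every convex $g$ on $(0,\infty)$,*
$$\mathbb E_P\,g(dQ/dP)\le\sup_{0\le s\le q}\int_0^1g(\gamma_s'(t))\,dt,$$
*and no smaller bound is valid. In particular, the optimal bound for $\mu$-Gaussian differentially private mechanisms is*
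$$e^{\beta D_\lambda(P\|Q)}\le\sup_{\Phi(b)-\Phi(a)=1-q}\left\{e^{\beta\lambda\mu^2/2}\big[\Phi(a+\beta\mu)+\bar\Phi(b+\beta\mu)\big]+\frac{(1-q)^\lambda}{[\Phi(b-\mu)-\Phi(a-\mu)]^\beta}\right\}.\tag{3}$$

Bound (3) applies to GNMax for all $\sigma$, $\lambda$ and $q\in(0,1)$. Since it is optimal for its class, it is at least as good as (2) for every choice of orders. Taking $g(r)=r^\lambda$ bounds the reverse divergence $D_\lambda(Q\|P)$, which (1) does not treat.

## 5 Evaluation

**Asymptotic comparison.** Put $\ell=\log(1/q)$. For GNMax and any choice of orders, $A\ge1$ and
$$\log B=\frac{\alpha_1}{\sigma^2}+\frac{\ell}{\alpha_1-1}\ge\frac{2\sqrt\ell}{\sigma}.$$
By Jensen's inequality, the bound that (1) gives on $D_\lambda$ is at least $q\log B\ge2q\sqrt\ell/\sigma$. In the regime of Corollary 2(2), Theorem 1 therefore improves on the capped PATE bound by a factor
$$\Omega\left(\min\left\{\frac{\sigma}{\lambda\sqrt\ell},\ \frac1{q\ell}\right\}\right),$$
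which is unbounded.

Theorem 4 gains the same order in this regime. With the orders of Section 3.3, inequality (10) below gives $|\log(p_\pm/q)|=O(\sqrt\ell/\sigma)$, so (2) yields $D_\lambda=O(\lambda q\ell/\sigma^2)$.

**Range of orders.** The orders of Section 3.3 require $\lambda\le1+\sigma\sqrt\ell$, while Theorem 1 requires $\lambda\le\sigma(z-2)/\sqrt2$. The ratio of these two limits tends to 1 as $q\to0$.

**Numerical comparison.** The table evaluates the per-query bounds at $q=\bar\Phi(2.5)\approx0.0062$. The parameters are those of Papernot et al. (2018, Table 2).

| Setting | $\sigma$ | $\lambda$ | $\lambda/\sigma^2$ | PATE bound | Theorem 1 |
|---|---|---|---|---|---|
| MNIST | 40 | 14 | $8.8\cdot10^{-3}$ | $2.3\cdot10^{-3}$ | $6.9\cdot10^{-4}$ |
| SVHN | 40 | 7.5 | $4.7\cdot10^{-3}$ | $1.8\cdot10^{-3}$ | $2.9\cdot10^{-4}$ |
| Glyph | 100 | 20.5 | $2.1\cdot10^{-3}$ | $7.3\cdot10^{-4}$ | $1.3\cdot10^{-4}$ |

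## 6 Conclusions

Under strong consensus, the worst-case privacy cost of a GNMax query at a given value of $q(\bar n)$ is that of a two-class vote. For weaker consensus, Corollary 2 determines $\mathcal C(q)$ only up to a constant factor, and (3) gives an explicit upper bound. We do not claim that the numerical thresholds in Theorem 1 are the best possible.

Like the PATE bound, our data-dependent bounds must be sanitized before publication. They use the same statistic $q(\bar n)$, but we have not verified for them the shape conditions in the smooth sensitivity analysis of Papernot et al. (2018).

## A Appendix: Privacy Analysis of GNMax

### A.1 Notation and Preliminaries

Let $R=\phi/\bar\Phi$ and $\eta(t)=R(t)-t$, so that $R'=R\eta$. Sampford (1953) proved that $0<R'<1$ and $R''>0$ on $\mathbb R$. Thus $\eta$ is positive, decreasing and convex. The two inequalities read $\eta(t+\eta)<1<\eta(t+2\eta)$, and they give
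$$\frac1{t+1}\le\eta(t)\le\frac1t\qquad(t\ge1).$$
Numerically, $R(2)>2.373$ and $R'(2)>0.885$. Since $(-\log\bar\Phi)'=R$ and $(R^2)'\le2R$, for $c\ge0$ we have
$$\bar\Phi(t')\ge e^{-c}\bar\Phi(t)\ \Longrightarrow\ t'\le t+\frac c{R(t)}\ \text{ and }\ R(t')^2\le R(t)^2+2c.\tag{4}$$

Define $f(r)=r^{-\beta}-1+\beta(r-1)$. This function is convex with minimum $f(1)=0$, and
$$e^{\beta D_\lambda(P\|Q)}-1=\mathbb E_Pf(dQ/dP).$$
For $\theta\in\{\mu,-\mu\}$ and $p=\bar\Phi(t)$, put
$$F_\theta(x)=f(e^{\theta x}),\qquad y_\theta(t)=\frac1\theta\log\frac{\bar\Phi(t-\theta)}{\bar\Phi(t)},$$
$$\Psi_\theta(p)=p\,F_\theta(y_\theta(t)),\qquad \Omega_\theta(p)=(1-p)\,f\!\left(\frac{\Phi(t-\theta)}{\Phi(t)}\right).$$
Here $y_\theta(t)$ is the average of $R$ between $t-\theta$ and $t$. The two terms make up the Bernoulli divergence:
$$\Psi_\theta(q)+\Omega_\theta(q)=e^{\beta d_\lambda(q\|\bar\Phi(z-\theta))}-1.$$

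In Sections A.1–A.3 we assume the hypotheses of Theorem 1. Then $\mu<0.283$ and $z\ge2+2\mu$, so
$$R(t)\ge2.373+1.77\mu\qquad(t\ge z).\tag{5}$$

**Lemma 6 (Monotonicity).** *The function $F=F_\theta$ is increasing and log-concave on $(0,\infty)$. For $t\ge z$, write $y=y_\theta(t)$, $R=R(t)$ and $\omega=F'(y)/F(y)$. Then:*

*(a) $0<\omega\le R-1.5$.*

*(b) $N(t):=F(y)(1-\omega/R)$ is positive and increasing, and $\Psi_\theta'(\bar\Phi(t))\ge N(t)$.*

*(c) $\Omega_\theta$ is nondecreasing on $(0,q]$.*

*Proof.* Let $(a,b)=(\beta\mu,\mu)$ if $\theta=-\mu$, and $(a,b)=(\mu,\beta\mu)$ if $\theta=\mu$. Differentiation gives $F'=aF+\lambda a(1-e^{-bx})$. Hence
$$F(x)=\lambda a\,e^{ax}\int_0^xh(s)\,ds,\qquad h(s)=e^{-as}(1-e^{-bs}).$$
Since $h$ is positive and log-concave, $F$ is increasing and log-concave. Since $h(s)/s$ decreases, $\int_0^xh\ge xh(x)/2$. Therefore $F'(x)/F(x)\le\beta\mu+2/x$.

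(a) From $y\ge R-\mu/2$ we get $2/y\le2/R+\mu$. Also $\lambda\mu\le t-2$ and $t=R-\eta(t)\le R-0.885/R$. So
$$\omega\le\lambda\mu+2/R\le R-2+1.115/R\le R-1.5.$$

(b) As $t$ grows, $F(y)$ and $R$ increase while $\omega$ decreases. Moreover, $\Psi_\theta'(\bar\Phi(t))=F(y)-F'(y)\,y_\theta'(t)/R$, and $0<y_\theta'<1$.

(c) Put $s=\Phi(t-\theta)/\Phi(t)$ and $r=e^{\theta(t-\theta/2)}$. Then $-\Omega_\theta'(\bar\Phi(t))=f(s)+f'(s)(r-s)$. The points $s$ and $r$ lie on opposite sides of 1, so this is at most $f(s)+f'(s)(1-s)\le f(1)=0$. ∎

### A.2 The Cost of Additional Classes

The next lemma bounds the divergence contributed by additional classes, per unit of $q$ that they use.

**Lemma 7.** *Let $z_2\ge z$, $u\in\mathbb R$, $v=u+\sqrt2z_2$ and $\tau=\theta/\sqrt2$, and set*
$$x=\frac1\theta\log\frac{\Phi(u+\tau)\,\Phi(v-\tau)}{\Phi(u)\,\Phi(v)}.$$
*If $t\ge z$ and $\bar\Phi(t)\le\bar\Phi(z_2)+\Phi(u)$, then $\Phi(v)F_\theta(x)\le N(t)$.*

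*Proof.* We use the notation of Lemma 6. Let $\langle\cdot\rangle$ denote the average over $s$ between $0$ and $\tau$, and note that $|\tau|=1/\sigma\le0.2$. Then
$$x=\tfrac1{\sqrt2}\big\langle R(-u-s)-R(s-v)\big\rangle>0.\tag{6}$$
Put $\Delta=y-x$. Log-concavity gives $F(x)\le F(y)e^{-\omega\Delta}$, so it suffices to prove $\Phi(v)e^{-\omega\Delta}\le1-\omega/R$.

As functions of $\omega$, the left side is convex and the right side is linear, and the inequality holds at $\omega=0$. By Lemma 6(a), it is enough to check it at $\omega=R-1.5$. There it reads
$$\Phi(v)\le H(\Delta):=\frac{1.5}R\,e^{(R-1.5)\Delta}.\tag{7}$$
The function $H$ is increasing, and
$$H(0.53)\ge1,\qquad H(\Delta)\ge1.5\,\Delta\,e^{1-1.5\Delta}.\tag{8}$$
For the first inequality, $\log H(0.53)$ increases in $R\ge2.373$ and exceeds $0.462-0.459$ at $R=2.373$. The second follows from $e^{R\Delta}\ge eR\Delta$.

By hypothesis, at least one of the following cases occurs.

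**Case I: $\Phi(u)\ge0.56\,\bar\Phi(t)$.** By (4), $R(-u)^2\le R^2+1.16$. If $\theta=\mu$, then (6) gives $x\le R(-u)/\sqrt2$, and $y\ge R-\mu/2$. If $\theta=-\mu$, then $x\le R(-u)/\sqrt2+\mu/4$, and $y\ge R$. In both situations,
$$\Delta\ge R-\sqrt{(R^2+1.16)/2}-\mu/2.$$
The function $R\mapsto R-\sqrt{(R^2+1.16)/2}$ exceeds $0.53$ at $2.373$ and has slope above $0.29$. By (5), $\Delta\ge0.53+(0.29\cdot1.77-0.5)\mu\ge0.53$. Now (8) gives (7).

**Case II: $\bar\Phi(z_2)\ge0.44\,\bar\Phi(t)$.** Put $z^*=y+\theta/2$. Then $z^*-t$ is the average of $\eta$ between $t-\theta$ and $t$. Since $\eta$ is convex and decreasing,
$$z^*-t\ge\eta(t+\mu/2)\ge\frac{0.885}{R+0.15}\ge\frac{0.83}R.$$
As $\log(1/0.44)<0.83$, (4) shows that $z_2\le z^*$. Also $z^*\ge R(t+\mu/2)-\mu/2\ge2.373+\mu$ by (5). Hence $\sqrt2z^*-2s\ge\sqrt2(z^*-\mu)\ge3.3$.

In (6), substitute $-u=\sqrt2z_2-v\le\sqrt2z^*-v$ and $R(r)=r+\eta(r)$. Since $\langle2s\rangle/\sqrt2=\theta/2$, this gives
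$$\Delta\ge\tfrac1{\sqrt2}\big\langle\eta(s-v)-\eta(\sqrt2z^*-v-s)\big\rangle\ge\big\langle\Delta_0(s-v)\big\rangle,\qquad \Delta_0(w):=\frac{\eta(w)-\eta(w+3.3)}{\sqrt2}.$$
The function $\Delta_0$ decreases because $\eta$ is convex. With $w=0.2-v$, we therefore have $\Delta\ge\Delta_0(w)$ and $\Phi(v)=\Phi(0.2-w)$.

We use the values
$$\eta(-0.7)>1.11,\quad\eta(0)>0.797,\quad\eta(1)>0.525,$$
$$\eta(2.6)<0.35,\quad\eta(3.3)<0.28,\quad\eta(4.3)<0.222.$$
Together with (8), they verify (7) on four ranges.

- For $w\le-0.7$, we have $\Delta>0.53$, so $H(\Delta)\ge1$.
- For $-0.7\le w\le0$, we have $\Delta>0.36$, so $H(\Delta)>0.85>\Phi(0.9)\ge\Phi(v)$.
- For $0\le w\le1$, we have $\Delta>0.21$, so $H(\Delta)>0.62>\Phi(0.2)\ge\Phi(v)$.
- For $w\ge1$, the bounds on $\eta$ give $\Delta\ge2.3/\big(\sqrt2(w+1)(w+3.3)\big)$, so $H(\Delta)\ge2.4/\big((w+1)(w+3.3)\big)$. The product $(w+1)(w+3.3)\bar\Phi(w-0.2)$ is below $1.83$ at $w=1$. It decreases thereafter, because $R(w-0.2)>0.8>1/2+1/4.3$. Hence $\Phi(v)\le H(\Delta)$. ∎

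### A.3 Proof of Theorem 1

For two classes with gap $\sqrt2\sigma z$, the smaller class wins with probability $q$. On the two neighbors it wins with probability $\bar\Phi(z\pm\mu)$. This proves the lower bound.

For the upper bound, let $q(\bar n)\le q$, and let $P$ and $Q$ be the output laws on $\bar n$ and on a neighbor. Write $E_i=P_if(Q_i/P_i)$. We must show that
$$\sum_iE_i\le\max_{\theta=\pm\mu}\big(\Psi_\theta(q)+\Omega_\theta(q)\big).$$
Put $X_i=n_i/\sigma+Z_i$. The neighbor shifts the mean of $X$ by a vector of length $\mu$. By the Neyman–Pearson lemma, an event of $P$-probability $\bar\Phi(t)$ has $Q$-probability between $\bar\Phi(t+\mu)$ and $\bar\Phi(t-\mu)$.

**Case I: the vote moves between class 1 and another class.** Call that class 2; it need not be the runner-up. Take $\theta=\mu$ if class 2 gains the vote, and $\theta=-\mu$ otherwise.

Using the same noise on both histograms shows that $Q_2-P_2$ and $P_1-Q_1$ have the sign of $\theta$. We also have $P_2\le q_2\le q$ and $1-P_1\le q$. The Neyman–Pearson bounds and Lemma 6 then give
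$$E_1\le\Omega_\theta(1-P_1)\le\Omega_\theta(q),\qquad E_2\le\Psi_\theta(P_2)\le\Psi_\theta(q_2).$$
This finishes the case if $m=2$. Otherwise it remains to prove that $\sum_{i\ge3}E_i\le\Psi_\theta(q)-\Psi_\theta(q_2)$.

Condition on $(X_i)_{i\ge3}$, which has the same law on both histograms. Let $W$ be its maximum, and put $u=W-n_1/\sigma$ and $v=u+\sqrt2z_2$. The class attaining $W$ wins with conditional probability $\Phi(u)\Phi(v)$ on $\bar n$. On the neighbor it wins with conditional probability $\Phi(u)\Phi(v)e^{\theta x}$, with $x$ as in Lemma 7. Jensen's inequality and the union bound give
$$\sum_{i\ge3}E_i\le\mathbb E\big[\Phi(u)\Phi(v)F_\theta(x)\big],\qquad \mathbb E\,\Phi(u)=\Pr[W>X_1]\le q-q_2.$$
For $p\ge q_2$, define
$$K(p)=\int_{q_2}^pN\big(\bar\Phi^{-1}(\min\{r,q\})\big)\,dr.$$
By Lemma 6(b), $K$ is increasing and concave, and $K(q)\le\Psi_\theta(q)-\Psi_\theta(q_2)$. Apply Lemma 7 with $\bar\Phi(t)=\min\{q_2+\Phi(u),q\}$ to obtain
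$$\Phi(u)\Phi(v)F_\theta(x)\le\Phi(u)\,K'(q_2+\Phi(u))\le K(q_2+\Phi(u)).$$
Taking expectations and using concavity gives $\sum_{i\ge3}E_i\le K(q)$, as required.

**Case II: the vote moves between two classes other than 1.** Say it moves from class 3 to class 2. We show that $\sum_iE_i\le0.9\,\Psi_{-\mu}(q)$.

Take $F=F_{-\mu}$, and let $y,R,\omega$ be as in Lemma 6 at $t=z$. Then $R+0.44\mu\le y\le R+0.15$. Since $\beta\ge1$, the series
$$F(x)=\sum_{j\ge2}\frac{\mu^j(\beta^j+(-1)^j\beta)}{j!}\,x^j$$
has nonnegative coefficients. It follows that $f(e^{\pm\mu x})\le F(|x|)$, that $F(x)/x^2$ is nondecreasing for $x>0$, and that $\omega\ge2/y\ge\omega_0:=2/(R+0.15)$.

*The likely outcome.* For either sign of $\theta$, we have $|\log(\Phi(z-\theta)/\Phi(z))|\le\mu\xi$, where $\xi=\phi(z-\mu)/\Phi(2)<y$. Hence $\Omega_\theta(q)\le F(\xi)\le(\xi/y)^2F(y)$. Using $qy^2\ge qR^2=\phi(z)R$ and $z-2\mu\ge2$, we get
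$$\frac{\Omega_\theta(q)}{qF(y)}\le\frac{\phi(z-\mu)^2}{\Phi(2)^2\,\phi(z)R}=\frac{e^{\mu^2}\phi(z-2\mu)}{\Phi(2)^2R}<0.03.\tag{9}$$
By the Neyman–Pearson bounds and Lemma 6(c), $E_1\le\max_\theta\Omega_\theta(q)\le0.03\,qF(y)$.

*The other outcomes.* The likelihood ratio of the vector $X$ is $L=e^{\mu T-\mu^2/2}$, where $T=(Z_2-Z_3)/\sqrt2$. By log-concavity and $y-\mu/2\ge R-0.02$,
$$f(L)\le F(|T|+\mu/2)\le F(y)\,e^{-\omega(R-0.02)}\big(e^{\omega T}+e^{-\omega T}\big).$$
Class $i\ge2$ can win only if $Y_i:=(Z_i-Z_1)/\sqrt2\ge z_i$. By Jensen's inequality and $f\ge0$, we have $E_i\le\mathbb E[f(L);\,Y_i\ge z_i]$.

The correlation $\rho_i$ of $Y_i$ with $T$ is $1/2$ for $i=2$, $-1/2$ for $i=3$, and $0$ otherwise. Also
$$\mathbb E[e^{\pm\omega T};\,Y_i\ge z_i]=e^{\omega^2/2}\,\bar\Phi(z_i\mp\rho_i\omega).$$
Let $\Gamma(p)=\bar\Phi(\bar\Phi^{-1}(p)-\omega/2)$, which is concave and at least $p$. With $q_0=q-q_2-q_3$,
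$$\sum_{i\ge2}\big[\bar\Phi(z_i-\rho_i\omega)+\bar\Phi(z_i+\rho_i\omega)\big]\le\Gamma(q_2)+\Gamma(q_3)+\Gamma(q_0)+q\le3\Gamma(q/3)+q.$$
If $\bar\Phi(z')=q/3$, then (4) gives $R(z')\le R+0.47$. Therefore $3\Gamma(q/3)\le q\,e^{\omega(R+0.47)/2}$. Combining these estimates,
$$\frac{\sum_{i\ge2}E_i}{qF(y)}\le e^{-\omega(R-0.51-\omega)/2}+e^{-\omega(R-0.02-\omega/2)}.$$

Recall that $\omega_0\le\omega\le R-1.5$ and $R\ge2.373$, so $\omega_0<0.793$.

- The function $\omega(R-0.51-\omega)/2$ is concave. It is at least $(R-1.303)/(R+0.15)>0.42$ at $\omega_0$, and equals $0.495(R-1.5)>0.42$ at $R-1.5$.
- The function $\omega(R-0.02-\omega/2)$ increases on this interval. At $\omega_0$ it is at least $2(R-0.417)/(R+0.15)>1.55$.

The ratio is thus below $e^{-0.42}+e^{-1.55}<0.87$. Adding $E_1$ gives $\sum_iE_i\le0.9\,qF(y)=0.9\,\Psi_{-\mu}(q)$, which completes the proof. ∎

### A.4 Proofs of Corollary 2 and Proposition 3

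*Proof of Corollary 2.* Let $F$ and $y$ be as in Case II of Section A.3. Since $F_\mu\le F$ on $(0,\infty)$ and $y_\mu\le y_{-\mu}$, we have $\Psi_\mu(q)\le\Psi_{-\mu}(q)$. In the range of Theorem 1, (9) then gives
$$qF(y)\le e^{\beta\mathcal C(q)}-1\le1.03\,qF(y).$$
In part 2 we have $y^2=\Theta(\log(1/q))$ and $\lambda\mu y=O(1)$. So $F(y)=\Theta(\beta\lambda\mu^2y^2)$, and the claim follows.

In part 1 the upper bound is the data-independent one. Since $\mathcal C$ is nondecreasing, it suffices to prove the lower bound at $z=k+2$, where $k=\lambda\mu$. The goal is $\beta\mathcal C(q)=\Omega(\beta\lambda\mu^2)$, and $\beta\lambda\mu^2\le k^2$.

For $k$ above a large absolute constant,
$$\beta\mathcal C(q)\ge\log q+\beta\mu y\ge\log\bar\Phi(k+2)+(k-0.3)(k+2)=k^2/2-O(k),$$
which suffices. For bounded $k$, the quantity $qy^2$ is bounded below, and $F(y)\ge\beta\lambda\mu^2y^2/2$. The claim then follows from $\beta\mathcal C(q)\ge\log(1+qF(y))$. ∎

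*Proof of Proposition 3.* Relabel the classes so that the vote moves from class 1 to class 2. Condition on the noisy counts of the other classes, and let $W$ be their maximum. Up to relabeling, the conditional output laws are $\pi(a,b)$ and $\pi(a-1,b+1)$, with $a=n_1-W$ and $b=n_2-W$. Joint convexity of $e^{\beta D_\lambda}$ gives the upper bound. The case $m=2$ is the limit $a,b\to\infty$ with $a-b$ fixed.

Conversely, fix $a$ and $b$, and put $c_M=\sigma\sqrt{2\log M}$. Consider the histogram $(a+c_M,\ b+c_M,\ 0,\dots,0)$ with $M$ zeros. The largest noisy count among the last $M$ classes is $c_M+o(1)$ in probability. After these classes are merged, the output laws converge to $\pi(a,b)$ and $\pi(a-1,b+1)$. Merging cannot increase the divergence, which gives the lower bound.

Finally, $c_M\to\infty$ and $c_{M+1}-c_M\to0$. So if $a-b\in\mathbb Z$, both nonzero counts are within $o(1)$ of integers along a subsequence. Rounding them does not change the limit. ∎

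## B Privacy Analysis of General Mechanisms

*Proof of Theorem 4.* The hypotheses make $P$ and $Q$ mutually absolutely continuous. Let $L=dQ/dP$, take all expectations under $P$, and let $s$ be the value of $L$ at the likely outcome. We use the function $f$ of Section A.1.

Merge $\{L\ge s\}$ into one outcome. The new likelihood ratio $L_-$ takes its maximum value $s_-\ge\max\{s,1\}$ with probability at least $1-q$. Merging $\{L\le s\}$ instead gives a ratio $L_+$, which takes its minimum value $s_+\le\min\{s,1\}$ with probability at least $1-q$. By data processing, both new pairs satisfy the hypotheses.

The ratio $L_-$ retains the values of $L$ below $s$, and $L_+$ retains those above $s$. Since $f\ge0$ and $f(s)\le\max\{f(s_-),f(s_+)\}$,
$$\mathbb Ef(L)\le\mathbb Ef(L_-)+\mathbb Ef(L_+).$$

Let $L_\pm^*$ be the likelihood ratio of the Bernoulli pair $(q,p_\pm)$. It equals $r_\pm=p_\pm/q$ with probability $q$, and $r_\pm'=(1-p_\pm)/(1-q)$ otherwise. To prove (2), we show that $\mathbb Ef(L_\pm)\le\mathbb Ef(L_\pm^*)$. Put
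$$\psi_\pm(t)=\mathbb E(t-L_\pm)_+-\mathbb E(t-L_\pm^*)_+.$$
All these ratios have mean 1. Hence $\mathbb Eg(L_\pm)-\mathbb Eg(L_\pm^*)=\int_0^\infty g''\psi_\pm$ for smooth convex $g$ with finite expectations.

*The ratio $L_-$.* We have $s_-\le r_-'$. Otherwise, selecting part of the merged outcome with total $P$-mass $1-q$ would produce a Bernoulli pair $(q,p)$ with $p<p_-$, violating the bound at order $\alpha_1$. The function $\psi_-$ has the following shape.

- It is nonnegative on $(0,r_-]$, where the second expectation vanishes.
- It is nonincreasing on $[r_-,s_-]$, because $\Pr[L_-<s_-]\le q$.
- It is nonpositive on $[s_-,\infty)$, where the first expectation equals $t-1$.

So there is a $t_0>0$ with $\psi_-\ge0$ to its left and $\psi_-\le0$ to its right. Since $\alpha_1\ge\lambda$,
$$\int t^{-\lambda-1}\psi_-(t)\,dt\le t_0^{\alpha_1-\lambda}\int t^{-\alpha_1-1}\psi_-(t)\,dt\le0.$$
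The last inequality is the hypothesis $\mathbb EL_-^{1-\alpha_1}\le\mathbb E(L_-^*)^{1-\alpha_1}$. As $f''(t)=\beta\lambda t^{-\lambda-1}$, this proves the claim for $L_-$.

*The ratio $L_+$.* In the same way, the bound at order $\alpha_2$ gives $s_+\ge r_+'$. The function $\psi_+$ is nonpositive on $(0,s_+]$, nondecreasing on $[s_+,r_+]$, and nonnegative on $[r_+,\infty)$. So it changes sign from negative to positive at some $t_0>0$, and
$$\int t^{-\lambda-1}\psi_+(t)\,dt\le t_0^{1-\lambda-\alpha_2}\int t^{\alpha_2-2}\psi_+(t)\,dt\le0.$$
The last inequality is the hypothesis $\mathbb EL_+^{\alpha_2}\le\mathbb E(L_+^*)^{\alpha_2}$. This proves (2).

*Comparison with (1).* Dropping one positive term from each of the equations defining $p_\pm$ gives
$$q/p_-<B,\qquad p_+<(qe^{\varepsilon_2})^{1-1/\alpha_2}.\tag{10}$$
Thus $1/r_-<B$ and $1/r_+'<A$. The right side of (2) equals
$$q\,r_-^{-\beta}+(1-q)(r_+')^{-\beta}-\Big[1-q\,r_+^{-\beta}-(1-q)(r_-')^{-\beta}\Big].$$
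The bracket is positive because $r_+>1$ and $r_-'>1$. The total is therefore less than $qB^\beta+(1-q)A^\beta$. ∎

*Proof of Theorem 5.* The hypothesis on $\gamma$ makes $P$ and $Q$ mutually absolutely continuous. Let $\rho(t)$ be the largest $Q$-probability of a randomized test with $P$-probability $t$. Then $\rho\le\gamma$, and $\rho'$ is the decreasing rearrangement of $dQ/dP$.

The likely outcome makes $\rho$ linear on some interval $[s,s+1-q]$. Hence $\rho\le\gamma_s$, with equality at 0 and 1. The Hardy–Littlewood–Pólya inequality states that concave functions ordered in this way satisfy $\int_0^1g(\rho')\le\int_0^1g(\gamma_s')$ for every convex $g$. This is the upper bound.

For each $s$, the value $\int_0^1g(\gamma_s')$ is attained. Take $P$ uniform on $[0,1]$ and $Q$ with distribution function $\gamma$, and merge $[s,s+1-q]$ into one outcome.

For $\gamma(t)=\Phi(\Phi^{-1}(t)+\mu)$, this construction amounts to merging an interval $[a,b]$ in the pair $\mathcal N(0,1)$, $\mathcal N(\mu,1)$. The result is $\mu$-Gaussian differentially private in both directions. Integrating $g(r)=r^{-\beta}$ over the two tails and the merged outcome gives (3). ∎
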